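# Which More is Better? When a Feature is Worth More than a Sample and Overparameterization is Obligatory

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon, Karkada, Ghosh and Belkin showed that the omniscient risk estimate for optimally regularized random feature (RF) regression improves with both samples and features. We ask which of the two is worth more. Does a model with $n$ samples and $k>n$ features beat one with $k$ samples and $n$ features?

For Gaussian RF regression we answer with an exact identity for the true expected risk, valid at every $n$, $k$, ridge, spectrum, target and noise level. The difference between the two risks is a positively weighted sum over pairs of eigenmodes. A pair favors features precisely when its larger eigenvalue has more target power per unit of kernel power. For noiseless powerlaws $\lambda_i=i^{-\alpha}$, $v_i^2=i^{-\beta}$, features win at every finite size if $\beta>\alpha$, and samples win if $\beta<\alpha$. This is also the boundary at which overfitting becomes obligatory. Within the omniscient estimate we explain the coincidence for arbitrary tasks: both phenomena are governed by how the norm of the interpolant grows with the sample size.

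## 1 Introduction

Nobody can afford more of everything. Simon et al. (2024) give a theoretical account of why more data and more features both help RF regression, but a practitioner with a budget must choose between them.

The computational cost of RF regression treats the two alike. An $n\times k$ feature matrix takes $nk$ numbers to store and about $nk\min(n,k)$ operations to regress on. Every underparameterized model therefore has an overparameterized twin of equal cost. One would like a theorem of the form

$$\text{for tasks in a suitable class,}\qquad k>n\ \Longrightarrow\ \mathrm{MSE}^*(n,k)<\mathrm{MSE}^*(k,n),$$

where $\mathrm{MSE}^*(n,k)$ is the test error with $n$ samples, $k$ features and optimal ridge. For such tasks, overparameterization would be *obligatory*: every underparameterized model would lose to its twin.

Some condition on the task is needed, since the twins tie in the noiseless "student equals teacher" model $v_i^2=\lambda_i$ (Maloney et al., 2022; Zhang, 2024). Scaling exponents cannot locate the condition, because for noiseless powerlaw tasks the exponents in $n$ and $k$ agree throughout $\beta\le\alpha+1$. Approximate risk formulas cannot settle the comparison at small sizes, or when $k$ is close to $n$. We therefore compute the difference of the two risks exactly.

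Our contributions are the following.

- We prove an exact *exchange law* for the expected risk of Gaussian RF regression (Theorem 1).
- We deduce a strict trichotomy at $\beta=\alpha$, valid at every finite size and at optimal ridge (Corollaries 1 and 2).
- When the larger resource is infinite, we prove the same law without Gaussianity for shallow networks on the sphere, including ReLU networks (Theorem 2).
- Within the omniscient estimate, we characterize the tasks for which interpolation is optimal over an initial range of sample sizes, and show that they all favor features (Theorem 3). For powerlaw tasks we find the noise threshold and show that choosing the wrong side costs a constant factor (Corollary 3).

## 2 Related work

**Duality between features and samples.** Bahri et al. (2021) observed a duality between scaling in model size and in dataset size. For $v_i^2\propto\lambda_i$, Maloney et al. (2022) found a risk symmetric in $n$ and $k$. Zhang (2024) extended their large-size solution to positive ridge and noted that label noise breaks the symmetry. Sous & Winer (2026) obtain asymmetric scaling laws from sparse features. Theorem 1 gives the exact symmetry defect of the Gaussian model for every target.

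**Risk formulas for RF regression.** Bach (2023) treated the ridgeless case, and Simon et al. (2024) gave the general omniscient estimate. Defilippis et al. (2024) proved that, under concentration and spectral conditions, this estimate has relative error $\tilde O(n^{-1/2}+k^{-1/2})$. They also derived the powerlaw rates quoted above. Our Theorems 1 and 2 have no error term and do not use these formulas.

**Alignment and optimal regularization.** Wu & Xu (2020) and Richards et al. (2021) relate the asymptotically optimal ridge to the alignment of the signal with the covariance. Our Definition 1 is an ordering condition of that kind. Simon et al. (2024) locate the transition to obligatory interpolation at $\beta=\alpha$, and Velikanov et al. (2024) find an "overlearning" transition there. To our knowledge, this boundary has not been connected to the relative value of features and samples.

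**Techniques.** We represent determinants by Gaussian integrals and continue analytically in the number of replicas. This continuation is problematic in general (van Hemmen & Palmer, 1979), but it is rigorous here because our partition function lies in $(0,1]$. We also reorder two Gaussian factors, in the spirit of the weak commutation relations of Ipsen & Kieburg (2014).

## 3 Preliminaries

We use the setting of Simon et al. (2024). The feature function and the target have orthonormal expansions

$$g(w,x)=\sum_{l\ge1}\sqrt{\lambda_l}\,\zeta_l(w)\phi_l(x),\qquad f_*=\sum_{l\ge1}v_l\phi_l,$$

with $\sum\lambda_l<\infty$ and $\sum v_l^2<\infty$. We also write $\phi_l\in\mathbb R^n$ and $\zeta_l\in\mathbb R^k$ for the values of these functions on the samples and on the random weights.

Label noise of variance $\sigma^2$ is recorded as a **mode zero**, with $\lambda_0=0$, $v_0=\sigma$ and independent standard Gaussian vectors $\phi_0,\zeta_0$. The feature matrix and the labels are then

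$$\Psi=\sum_{l\ge0}\sqrt{\lambda_l}\,\phi_l\zeta_l^\top,\qquad y=\sum_{l\ge0}v_l\phi_l .$$

For a ridge $\eta>0$, put $B=(\Psi\Psi^\top+\eta I)^{-1}\Psi$. (In the normalization of Simon et al., $\eta=k\delta$.) The learned readout is $B^\top y$, so the learned function has eigencoefficients $\hat v_i=\sqrt{\lambda_i}\,y^\top B\zeta_i$. The expected test error, noise included, is

$$\mathrm{MSE}(n,k,\eta)=\sum_{i\ge0}\mathbb E(v_i-\hat v_i)^2,\qquad \mathrm{MSE}^*(n,k)=\inf_{\eta>0}\mathrm{MSE}(n,k,\eta).$$

The first argument always counts samples.

In the **Gaussian model**, all entries of all the vectors $\phi_l,\zeta_l$ are independent standard Gaussians. This is the model that the universality ansatz of Simon et al. substitutes for a real task. It holds exactly for Gaussian inputs with a linear target and Gaussian linear features.

**Definition 1 (Alignment).** For $i,j\ge0$, let
$$A_{ij}=(\lambda_i-\lambda_j)(\lambda_jv_i^2-\lambda_iv_j^2).$$
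A task is *aligned* if every $A_{ij}\ge0$, and *anti-aligned* if every $A_{ij}\le0$.

For positive eigenvalues, $A_{ij}$ has the sign of $(\lambda_i-\lambda_j)(v_i^2/\lambda_i-v_j^2/\lambda_j)$. Noise contributes the terms $A_{0j}=-\sigma^2\lambda_j^2$.

## 4 Features beat samples on aligned tasks

### 4.1 The exchange law

The weights in our identity come from an auxiliary ensemble. Let $Y\in\mathbb R^{n\times k}$ and $g_0,g_1,\ldots\in\mathbb R^k$ have independent standard Gaussian entries, and put $h_l=Yg_l$. For $i\ne j$, set

$$H=[h_i\ \ h_j],\qquad G_0=\Big(\eta I+\sum_{l\ne i,j}\lambda_lh_lh_l^\top\Big)^{-1}.$$

Form the $2\times2$ matrices $C=H^\top G_0H$, $C'=H^\top G_0^2H$ and $M=(I+\lambda_iC)(I+\lambda_jC)$, and define

$$\omega_{ij}=\frac12\,\mathbb E\left[\frac{\operatorname{tr}(C'M^{-1})}{\sqrt{\det M}}\right].\tag{1}$$

We have $M\succeq I$, and $C'$ is positive semidefinite and almost surely nonzero. Hence $0<\omega_{ij}<\infty$. The weights depend on neither the target nor the noise.

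> **Theorem 1 (Exchange law).** In the Gaussian model, for every task, all integers $n,k\ge1$ and every $\eta>0$,
> $$\mathrm{MSE}(k,n,\eta)-\mathrm{MSE}(n,k,\eta)=(k-n)\sum_{0\le i<j}\omega_{ij}A_{ij}.$$

The proof is in Appendix A, and its idea is as follows. A finite model leaks signal from each mode into every other mode, and exchanging $n$ with $k$ reverses the direction of each leak. The problem is thus to compare the two directions for a fixed pair of modes. We show that their difference factors exactly as $(k-n)(\lambda_i-\lambda_j)\omega_{ij}$.

Noise enters only through the term $-\sigma^2\sum_j\lambda_j^2\omega_{0j}$. It therefore always favors samples, and the theorem gives the exact noise level at which the preference reverses.

### 4.2 Overparameterization is obligatory when $\beta>\alpha$

For an aligned or anti-aligned task, the sign in Theorem 1 is the same at every ridge. It therefore survives tuning each model separately.

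> **Corollary 1.** Let $n<k$ in the Gaussian model. Aligned tasks satisfy $\mathrm{MSE}^*(n,k)\le\mathrm{MSE}^*(k,n)$, and anti-aligned tasks satisfy the reverse inequality. The inequality is strict if some $A_{ij}\ne0$, infinitely many eigenvalues are positive, and $\sum\lambda_iv_i^2>0$.

The ordering condition is sharp in the following sense. Consider noiseless tasks with positive eigenvalues and a source condition $v_i^2=\varphi(\lambda_i)$. Features are at least as good as samples for every spectrum and ridge if and only if $\varphi(\lambda)/\lambda$ is nondecreasing. Necessity follows by applying Theorem 1 to spectra with two modes.

> **Corollary 2.** In the Gaussian model, let $\lambda_i=i^{-\alpha}$ and $v_i^2=i^{-\beta}$ for all $i\ge1$, with $\alpha,\beta>1$ and $\sigma=0$. For all $1\le n<k$,
> $$\operatorname{sign}\big(\mathrm{MSE}^*(k,n)-\mathrm{MSE}^*(n,k)\big)=\operatorname{sign}(\beta-\alpha).$$
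> Under any budget constraint symmetric in $n$ and $k$, every optimal model has $k\ge n$ if $\beta>\alpha$, and $k\le n$ if $\beta<\alpha$.

Both corollaries are proved in Appendix B.

### 4.3 Shallow networks on the sphere

Now let $x$ and $w$ be uniform on the unit sphere of $\mathbb R^d$, with $d\ge2$. Let $g(w,x)$ be any continuous function of $w^\top x$, such as $\mathrm{ReLU}(w^\top x)$. The eigenfunctions are spherical harmonics, and we make no Gaussian substitution.

We compare the twins in which the larger resource is infinite. Let $\mathrm{MSE}(n,\infty,\delta)$ be the expected risk of kernel ridge regression (KRR) with $n$ samples, ridge $\delta$ and kernel $K(x,x')=\mathbb E_w[g(w,x)g(w,x')]$. Let $\mathrm{MSE}(\infty,n,\delta)$ be the expected risk of $n$ random neurons whose readout $a$ minimizes $\|f_*-\sum_ma_mg(w_m,\cdot)\|_{L^2}^2+\delta|a|^2$.

> **Theorem 2.** Replace each $v_i^2$, $i\ge1$, by its average over the harmonics of the same degree. For every $n\ge1$ and $\delta>0$,
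> $$\mathrm{MSE}(\infty,n,\delta)-\mathrm{MSE}(n,\infty,\delta)=\sum_{0\le i<j}A_{ij}\,\mathbb E\big(\phi_i^\top(K_n+\delta I)^{-1}\phi_j\big)^2,$$
> where $K_n$ is the kernel matrix of the $n$ samples.

Thus, for aligned targets, being limited to $n$ neurons is at least as harmful as being limited to $n$ samples. The proof is in Appendix C.

## 5 Tasks that favor interpolation also favor overparameterization

Why should overfitting and overparameterization become obligatory at the same boundary? We answer this for the omniscient risk estimate $\mathcal E(n,k,\eta)$ of Simon et al. (2024), the quantity for which obligatory overfitting was established. All results in this section concern that estimate. We allow real $n,k>0$ and assume that infinitely many eigenvalues are positive.

For $\gamma>0$, let $L_i=\lambda_i/(\lambda_i+\gamma)$, $z=\sum L_i$ and $q=\sum L_i^2$. The map $\gamma\mapsto z$ is a decreasing bijection of $(0,\infty)$. In our normalization, the estimate determines $\gamma$ by

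$$\eta=\gamma(n-z)(k-z),\qquad z\le\min(n,k),$$

and equals

$$\mathcal E=\frac n{\mathcal D}\sum_{i\ge0}\big[(k-q)(1-L_i)-(k-z)L_i(1-L_i)\big]v_i^2,\qquad \mathcal D=(n-q)(k-q)-(z-q)^2.\tag{2}$$

Zero ridge corresponds to $z=\min(n,k)$. KRR is the limit $k\to\infty$ at fixed $z$.

**Definition 2 (Norm curve).** The *norm curve* of a task is
$$N(z)=\sum_{i\ge0}\frac{v_i^2}{\lambda_i+\gamma(z)}.$$

The value $N(n)$ is the usual deterministic estimate of $y^\top K_n^{-1}y$, the squared RKHS norm of the minimum-norm interpolant of $n$ samples. That norm can be measured without diagonalizing the kernel.

> **Theorem 3.** Fix any task and any $m\in(0,\infty]$.
>
> **(a)** Zero ridge is optimal for KRR at every sample size $n<m$ if and only if $N$ is concave on $(0,m)$.
>
> **(b)** We have $\mathcal E(n,k,\eta)\le\mathcal E(k,n,\eta)$ for all $n<m$, $k>n$ and $\eta\ge0$ if and only if $N(z)/z$ is nonincreasing on $(0,m)$.
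>
> **(c)** The property in (a) implies the property in (b).

For a noiseless powerlaw task with $\beta<\alpha+1$, the norm curve grows like $z^{\alpha+1-\beta}$. Such a power is concave exactly when it grows at most linearly, which is why both transitions fall at $\beta=\alpha$. Noise separates them.

> **Corollary 3.** Suppose $\lambda_i=i^{-\alpha}$ and $v_i^2=i^{-\beta}$ for all large $i$, with $\alpha>1$ and $1<\beta<\alpha+1$.
>
> **(a)** Let $\sigma^2$ be $\sigma_{\rm rel}^2$ times the noiseless, ridgeless KRR risk at $n$ samples. For all large $n$ and every $k>n$, we have $\mathcal E(n,k,0)<\mathcal E(k,n,0)$ if
> $$\sigma_{\rm rel}^2<\frac{\beta-\alpha}{(\alpha-1)(\alpha+1-\beta)}.$$
> The comparison is reversed if this inequality is reversed.
>
> **(b)** Let $\sigma=0$, and minimize $\mathcal E$ over the ridge and over all $(n,k)$ with $nk=T$. If $\beta>\alpha$, imposing $k\le n$ multiplies the minimum by a factor that converges, as $T\to\infty$, to a constant greater than one. If $\beta<\alpha$, the same holds for imposing $k\ge n$.

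The corresponding threshold of Simon et al. for obligatory interpolation is $(\beta-\alpha)/(\alpha(\alpha-1))$. When $\beta>\alpha$, the preference for features thus tolerates more noise, by a factor $\alpha/(\alpha+1-\beta)$. Appendix D contains the proofs.

## 6 Discussion

The symmetry between model size and dataset size in solvable scaling models is a boundary case. It holds when the target distributes its power as the kernel does. If the target is concentrated more heavily on the leading modes, features are the more valuable resource. If it is concentrated less heavily, samples are, and label noise pushes in that direction too. In the Gaussian model this is already true when one sample and two features are compared with two samples and one feature.

Our results have limits. At finite $n$ and $k$, the exact law is proved only for the Gaussian model, and we do not know whether early stopping in place of ridge obeys it. The constant-factor separation in Corollary 3 is proved for the omniscient estimate. We report no experiments, though Theorem 3 suggests a simple one: plot $y^\top K_n^{-1}y/n$ against $n$, and expect features to beat samples over any initial range on which the curve falls.

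## Appendix A. Proof of Theorem 1

### A.1 Reduction to a pair of modes

Let $b_{ji}=\phi_j^\top B\zeta_i$. Since $\|B\|\le1/(2\sqrt\eta)$, we have $\mathbb Eb_{ji}^2\le nk/(4\eta)$. The same bound on $B$ shows that the series

$$v_i-\hat v_i=\sum_jv_jT_{ij},\qquad T_{ij}=\mathbf 1_{i=j}-\sqrt{\lambda_i}\,b_{ji},$$

converges in $L^2$.

Multiplying each pair $(\phi_l,\zeta_l)$ by a sign $\epsilon_l$ preserves the joint law and leaves $\Psi$ unchanged. It multiplies $T_{ij}$ by $\epsilon_i\epsilon_j$. Hence $\mathbb ET_{ij}T_{il}=0$ for $j\ne l$, and

$$\mathrm{MSE}(n,k,\eta)=\sum_jv_j^2\,\mathbb E(1-\sqrt{\lambda_j}\,b_{jj})^2+\sum_{i\ne j}\lambda_iv_j^2\,\mathbb Eb_{ji}^2 .$$

Both sums are finite. Exchanging $n$ and $k$ exchanges the roles of $\phi_l$ and $\zeta_l$. This transposes $\Psi$ and $B$, and so replaces $b_{ji}$ by $b_{ij}$. Therefore

$$\mathrm{MSE}(k,n,\eta)-\mathrm{MSE}(n,k,\eta)=\sum_{i<j}(\lambda_jv_i^2-\lambda_iv_j^2)\,\mathbb E(b_{ji}^2-b_{ij}^2).$$

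It remains to prove, for $i\ne j$, that

$$\mathbb E(b_{ji}^2-b_{ij}^2)=(k-n)(\lambda_i-\lambda_j)\,\omega_{ij}.\tag{3}$$

We may assume that there are finitely many modes. Indeed, both sides of (3) pass to the limit under truncation of the spectrum by dominated convergence: $b_{ji}^2\le|\phi_j|^2|\zeta_i|^2/(4\eta)$, and the integrand in (1) is at most $\|H\|_F^2/\eta^2$.

In the auxiliary ensemble of Section 4.1, put

$$e_l=\sqrt{\lambda_l}\,h_l,\qquad S=\sum_le_le_l^\top,\qquad G=(\eta I+S)^{-1},$$

$$\Gamma_{ab}=e_a^\top Ge_b,\qquad\Gamma'_{ab}=e_a^\top G^2e_b,\qquad J=\Gamma'_{ii}(1-\Gamma_{jj})-\Gamma'_{jj}(1-\Gamma_{ii}).$$

Equation (3) follows from the next two lemmas.

**Lemma 1.** $\mathbb E(b_{ji}^2-b_{ij}^2)=(k-n)\,\mathbb EJ$.

**Lemma 2.** $\mathbb EJ=(\lambda_i-\lambda_j)\,\omega_{ij}$.

### A.2 Extracting the factor $k-n$: proof of Lemma 1

Replacing every $\lambda_l$ by $\lambda_l/\eta$, and $\eta$ by $1$, multiplies both sides by $\eta$. We may therefore take $\eta=1$.

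For an integer $s\ge1$, let $P\in\mathbb R^{n\times s}$ and $R\in\mathbb R^{k\times s}$ be standard Gaussian matrices, independent of each other and of everything else. We evaluate

$$I_s=\mathbb E\Big[e^{\mathrm i\operatorname{tr}(P^\top\Psi R)}\big(|P^\top\phi_j|^2|R^\top\zeta_i|^2-|P^\top\phi_i|^2|R^\top\zeta_j|^2\big)\Big]$$

in two ways. The integrand is polynomially bounded, so Fubini's theorem applies.

**Step 1: integrate over $P$ and $R$ first.** Fix $\Psi$ and let $Z=\det(I+\Psi\Psi^\top)^{-1/2}$. Let $p\in\mathbb R^n$ and $r\in\mathbb R^k$ be independent standard Gaussian vectors, and write $\langle f\rangle=\mathbb E[e^{\mathrm ip^\top\Psi r}f]$. For fixed vectors $\phi,\zeta$, put

$$t=\phi^\top(I+\Psi\Psi^\top)^{-1}\phi,\qquad t'=\zeta^\top(I+\Psi^\top\Psi)^{-1}\zeta.$$

Then

$$\begin{gathered}\langle1\rangle=Z,\qquad\langle(p^\top\phi)^2\rangle=Zt,\qquad\langle(r^\top\zeta)^2\rangle=Zt',\\ \langle(p^\top\phi)^2(r^\top\zeta)^2\rangle=Z\big(tt'-2(\phi^\top B\zeta)^2\big).\end{gathered}\tag{4}$$

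To see this, integrate over $r$. This produces the weight $e^{-|\Psi^\top p|^2/2}$ and replaces $(r^\top\zeta)^2$ by $|\zeta|^2-(p^\top\Psi\zeta)^2$. The weight has mean $Z$ and gives $p$ the covariance $(I+\Psi\Psi^\top)^{-1}$. Wick's formula then yields (4).

The $s$ columns of $(P,R)$ are independent, so

$$I_s=\mathbb E\Big[Z^s\big(-2s\,(b_{ji}^2-b_{ij}^2)+s^2U_1\big)\Big],\tag{5}$$

where $U_1$ is integrable and does not depend on $s$.

**Step 2: integrate over the modes first.** Let $\Omega=PR^\top$, so that $\operatorname{tr}(P^\top\Psi R)=\sum_l\sqrt{\lambda_l}\,\phi_l^\top\Omega\zeta_l$. Define

$$F_l=(I+\lambda_l\Omega\Omega^\top)^{-1},\qquad F_l'=(I+\lambda_l\Omega^\top\Omega)^{-1},\qquad D=\prod_l(\det F_l)^{1/2},$$

$$\pi_l=\operatorname{tr}(P^\top F_lP),\qquad\rho_l=\operatorname{tr}(R^\top F'_lR),\qquad\ell_l=\lambda_l\operatorname{tr}(\Omega^\top F_l\Omega).$$

Apply the first line of (4) to each mode, with $(\sqrt{\lambda_l}\,\Omega,\phi_l,\zeta_l)$ in place of $(\Psi,p,r)$. Because $i\ne j$, we obtain

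$$I_s=\mathbb E\big[D\,(\pi_j\rho_i-\pi_i\rho_j)\big].\tag{6}$$

**Step 3: integrate by parts along a flow that fixes $\Omega$.** Consider the vector field

$$\xi_j(P,R)=(F_jP,\,-F_j'R).$$

Along it, $\Omega$ has derivative $F_j\Omega-\Omega F_j'=0$. Hence $D$ has derivative zero, and $\pi_i$ has derivative $2\operatorname{tr}(P^\top F_iF_jP)$.

To compute the divergence, vary $P$ in a direction $X$. The derivative of $F_jP$ is

$$F_jX\big(I_s-\lambda_jR^\top\Omega^\top F_jP\big)-\lambda_j(F_j\Omega R)X^\top(F_jP).$$

The linear maps $X\mapsto UXV$ and $X\mapsto UX^\top V$ have traces $\operatorname{tr}U\operatorname{tr}V$ and $\operatorname{tr}(U^\top V)$, respectively. Thus

$$\operatorname{div}_P(F_jP)=(s-\ell_j)\operatorname{tr}F_j-\lambda_j\operatorname{tr}(\Omega^\top F_j^2\Omega).$$

The same formula holds for $\operatorname{div}_R(F_j'R)$ with $\operatorname{tr}F_j'$ in place of $\operatorname{tr}F_j$, because the other traces depend only on the nonzero singular values of $\Omega$. Since $\operatorname{tr}F_j-\operatorname{tr}F_j'=n-k$, we have

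$$\operatorname{div}\xi_j=(n-k)(s-\ell_j).$$

The inner product of $\xi_j$ with $(P,R)$ is $\pi_j-\rho_j$. All the functions involved and their derivatives are polynomially bounded, so Gaussian integration by parts gives

$$\mathbb E[D\pi_i(\pi_j-\rho_j)]=(n-k)\,\mathbb E[D\pi_i(s-\ell_j)]+2\,\mathbb E[D\operatorname{tr}(P^\top F_iF_jP)].$$

The last term is symmetric in $i$ and $j$. Subtracting the same identity with $i$ and $j$ exchanged, and using (6), gives

$$I_s=(n-k)\,\mathbb E\Big[D\big((s-\ell_j)\pi_i-(s-\ell_i)\pi_j\big)\Big].\tag{7}$$

**Step 4: pass to the auxiliary ensemble.** Let $\mathcal A=P^\top P$ and $\mathcal T=\mathcal A^{1/2}R^\top R\,\mathcal A^{1/2}$. The polar decomposition of $P$, which need not have full column rank, gives

$$D=\prod_l\det(I+\lambda_l\mathcal T)^{-1/2},\qquad s-\ell_j=\operatorname{tr}(I+\lambda_j\mathcal T)^{-1},\qquad\pi_i=\operatorname{tr}\big[\mathcal A(I+\lambda_i\mathcal T)^{-1}\big].$$

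Given $P$, both $R\mathcal A^{1/2}$ and $Y^\top P$ have $k$ independent $\mathcal N(0,\mathcal A)$ rows. We may therefore replace $\mathcal T$ by $P^\top YY^\top P$.

Given $P$ and $Y$, the vectors $P^\top e_l$ are then independent with laws $\mathcal N(0,\lambda_l\mathcal T)$. For $u\sim\mathcal N(0,\lambda\mathcal T)$,

$$\mathbb E\,e^{-|u|^2/2}=\det(I+\lambda\mathcal T)^{-1/2},\qquad\mathbb E\big[e^{-|u|^2/2}(I-uu^\top)\big]=\frac{(I+\lambda\mathcal T)^{-1}}{\det(I+\lambda\mathcal T)^{1/2}}.$$

Writing $W=PP^\top$, we conclude that

$$\mathbb E[D(s-\ell_j)\pi_i]=\mathbb E\Big[e^{-\operatorname{tr}(SW)/2}\,(s-e_j^\top We_j)\,(\operatorname{tr}W-|We_i|^2)\Big].\tag{8}$$

Now integrate over $P$ first. The exponential contributes $\tilde Z^s$, where $\tilde Z=\det(I+S)^{-1/2}$, and makes the columns of $P$ independent $\mathcal N(0,G)$ vectors.

Under this law, $e_j^\top We_j$, $\operatorname{tr}W$ and each coordinate $(We_i)_a$ are sums of $s$ independent, identically distributed quadratic forms. A mixed moment of at most three such sums is a polynomial in $s$ of degree at most three. It has no constant term, and its linear coefficient is the joint cumulant of a single summand. For symmetric matrices $X_1,X_2,X_3$, these cumulants are $2\operatorname{tr}(X_1GX_2G)$ and $8\operatorname{tr}(X_1GX_2GX_3G)$.

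The terms of the product in (8) therefore contribute to the coefficient of $s$ as follows.

- The term $s(\operatorname{tr}W-|We_i|^2)$ contributes nothing.
- The term $-(e_j^\top We_j)\operatorname{tr}W$ contributes $-2\Gamma'_{jj}$.
- The term $(e_j^\top We_j)\sum_a(We_i)_a^2$ contributes
$$2\sum_a\big[(Ge_j)_a^2\,\Gamma_{ii}+2(Ge_i)_a(Ge_j)_a\Gamma_{ij}+G_{aa}\Gamma_{ij}^2\big]=2\big[\Gamma'_{jj}\Gamma_{ii}+2\Gamma'_{ij}\Gamma_{ij}+\Gamma_{ij}^2\operatorname{tr}G\big].$$

The total is $-2\Gamma'_{jj}(1-\Gamma_{ii})$ plus an expression symmetric in $i$ and $j$. Substituting in (7),

$$I_s=(n-k)\,\mathbb E\big[\tilde Z^s(2sJ+s^2U_2+s^3U_3)\big].\tag{9}$$

Here $U_2$ and $U_3$ do not depend on $s$. They are integrable because they are polynomials in $e_i$, $e_j$ and the bounded matrix $G$.

**Step 5: continue to $s=0$.** For complex $s$ with $\operatorname{Re}s\ge0$, define

$$\Phi(s)=\mathbb E\big[Z^s(-2(b_{ji}^2-b_{ij}^2)+sU_1)\big]-(n-k)\,\mathbb E\big[\tilde Z^s(2J+sU_2+s^2U_3)\big].$$

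Since $0<Z,\tilde Z\le1$, the function $\Phi(s)/(1+s)^2$ is bounded and continuous on the closed half-plane and holomorphic inside it. By (5) and (9), it vanishes at every positive integer.

The zeros $s_m$ of a nonzero bounded holomorphic function on the right half-plane satisfy the Blaschke condition $\sum_m\operatorname{Re}s_m/(1+|s_m|^2)<\infty$. The positive integers violate this condition, so $\Phi\equiv0$. The equation $\Phi(0)=0$ is the lemma. ∎

**Sanity check.** Suppose that $\lambda_i$ is the only nonzero eigenvalue. Let $X\sim\chi_n^2$ and $X'\sim\chi_k^2$ be independent, and let $f(t)=\lambda_it/(\eta+\lambda_it)^2$. The left side of Lemma 1 is then $\mathbb E[(X'-X)f(XX')]$, which equals $(k-n)\mathbb Ef(XX')$ by chi-squared integration by parts. This agrees with the right side, since $J=f(|h_i|^2)$ and $|h_i|^2$ has the law of $XX'$.

### A.3 Extracting the factor $\lambda_i-\lambda_j$: proof of Lemma 2

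Let $\Lambda=\operatorname{diag}(\lambda_i,\lambda_j)$, and let $Q$ be the $2\times2$ block of $I-\Gamma$ on the modes $i,j$. The Woodbury identity gives $Q=(I+\Lambda^{1/2}C\Lambda^{1/2})^{-1}$. Thus

$$Q_{11}=\frac{1+\lambda_jC_{22}}\Delta,\qquad Q_{22}=\frac{1+\lambda_iC_{11}}\Delta,\qquad\Delta=1+\lambda_iC_{11}+\lambda_jC_{22}+\lambda_i\lambda_j\det C.$$

Since $\partial_\eta\Gamma=-\Gamma'$, we have $J=Q_{22}\,\partial_\eta Q_{11}-Q_{11}\,\partial_\eta Q_{22}$. The derivatives of $\Delta$ cancel in this expression. Using $\partial_\eta C=-C'$, we get

$$J=\frac{\lambda_iC'_{11}(1+\lambda_jC_{22})-\lambda_jC'_{22}(1+\lambda_iC_{11})}{\Delta^2}.\tag{10}$$

Given $Y$ and the other modes, the law of $H$ is invariant under right multiplication by a rotation $O$ of $\mathbb R^2$. We may therefore average (10) over $(C,C')\mapsto(O^\top CO,\,O^\top C'O)$.

Start from a frame in which $C=\operatorname{diag}(x,y)$, and let $x',y'$ be the diagonal entries of $C'$ in that frame. Rotate by a uniform angle $\theta$, and put $c=\cos^2\theta$. Then $C_{11}=cx+(1-c)y$, $C_{22}=(1-c)x+cy$, and

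$$\Delta=c\Delta_1+(1-c)\Delta_2,\qquad\Delta_1=(1+\lambda_ix)(1+\lambda_jy),\quad\Delta_2=(1+\lambda_iy)(1+\lambda_jx).$$

The off-diagonal entry of $C'$ contributes an odd function of $\theta$, which averages to zero. The coefficient of $x'$ in the numerator of (10) is

$$c\lambda_i(1+\lambda_jy)-(1-c)\lambda_j(1+\lambda_iy)=c\Delta_1\frac{\lambda_i}{1+\lambda_ix}-(1-c)\Delta_2\frac{\lambda_j}{1+\lambda_jx}.$$

Differentiating the elementary integral $\mathbb E_\theta[\Delta^{-1}]=(\Delta_1\Delta_2)^{-1/2}$ in $\Delta_1$ and in $\Delta_2$ gives

$$\mathbb E_\theta\frac{c\Delta_1}{\Delta^2}=\mathbb E_\theta\frac{(1-c)\Delta_2}{\Delta^2}=\frac1{2\sqrt{\Delta_1\Delta_2}}.$$

The coefficient of $y'$ follows by exchanging $x$ with $y$ and $c$ with $1-c$. Hence

$$\mathbb E_\theta J=\frac{\lambda_i-\lambda_j}{2\sqrt{\Delta_1\Delta_2}}\left[\frac{x'}{(1+\lambda_ix)(1+\lambda_jx)}+\frac{y'}{(1+\lambda_iy)(1+\lambda_jy)}\right].$$

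The bracket is $\operatorname{tr}(C'M^{-1})$, and $\Delta_1\Delta_2=\det M$. Taking expectations proves Lemma 2, and with it Theorem 1. ∎

## Appendix B. Proofs of Corollaries 1 and 2

The weak inequalities follow by taking infima in Theorem 1. For strictness, we control both ends of the range of $\eta$.

As $\eta\to\infty$, we have $\eta B\to\Psi$ and $\|\eta B\|\le\|\Psi\|$. Also $\mathbb E[y^\top\Psi\zeta_i]=nk\sqrt{\lambda_i}\,v_i$. Dominated convergence gives, for either twin,

$$\mathrm{MSE}=\sum_{i\ge0}v_i^2-\frac{2nk}\eta\sum_i\lambda_iv_i^2+o(\eta^{-1}).$$

Since $\sum\lambda_iv_i^2>0$, both infima lie strictly below the limit at $\eta=\infty$. They can therefore be taken over a common bounded interval $(0,\eta_0]$.

Choose a pair with $A_{ij}\ne0$. Because $n<k$ and infinitely many eigenvalues are positive, the matrix $Y(\sum_{l\ne i,j}\lambda_lg_lg_l^\top)Y^\top$ is almost surely invertible. The integrand in (1) is therefore almost surely continuous and positive on $[0,\eta_0]$. The expectation of its minimum over that interval is positive, so $\omega_{ij}$ is bounded below on $(0,\eta_0]$.

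All terms in Theorem 1 have the same sign, so the gap between the two risks is also bounded away from zero there. This proves Corollary 1.

In Corollary 2, $A_{0j}=0$, and $A_{ij}$ has the sign of $\beta-\alpha$ for all $1\le i<j$. Corollary 1 gives the trichotomy. A model on the wrong side of the diagonal is strictly beaten by its twin, which obeys the same budget. ∎

## Appendix C. Proof of Theorem 2

By the Funk–Hecke formula, $g(w,x)=\sum_l\mu_l\phi_l(w)\phi_l(x)$, where the $\phi_l$ are real spherical harmonics and $\mu_l^2=\lambda_l$.

Each expected risk is a noise term plus a bounded, $O(d)$-invariant quadratic form in $f_*$. The harmonics of different degrees span inequivalent irreducible representations. Each form is therefore diagonal in the $\phi_l$, with coefficients that depend only on the degree. This justifies averaging $v_i^2$ within degrees, and it lets us treat one target mode at a time.

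Let $f_*=\phi_j$ and $U_{ij}=\phi_i^\top(K_n+\delta I)^{-1}\phi_j$. KRR returns $\hat v_i=\lambda_iU_{ij}$.

For the network, the $L^2$ Gram matrix of the neurons is the kernel matrix of the weights $w_1,\ldots,w_n$. The inner product of neuron $m$ with the target is $\mu_j\phi_j(w_m)$. The network thus returns $\hat v_i=\mu_i\mu_jU_{ij}$, with $U$ evaluated at the weights, which have the same law as the samples. Setting $\mu_0=0$ makes both formulas valid for the noise mode.

The errors on mode $j$ itself have the same law in the two models. The difference of the risks is therefore

$$\sum_{i\ne j}v_j^2(\lambda_i\lambda_j-\lambda_i^2)\,\mathbb EU_{ij}^2=\sum_{i<j}A_{ij}\,\mathbb EU_{ij}^2 .$$

The rearrangement is valid because $\sum_i\lambda_i\mathbb EU_{ij}^2\le\mathbb E|\phi_j|^2/(4\delta)=n/(4\delta)$. ∎

## Appendix D. Proofs for the omniscient estimate

### D.1 The estimate in terms of the norm curve

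Let $\mathcal B=\sum_{i\ge0}(1-L_i)^2v_i^2$. We have

$$\gamma N=\sum_{i\ge0}(1-L_i)v_i^2,\qquad\frac{dN}{d\gamma}=-\frac{\mathcal B}{\gamma^2},\qquad\frac{dz}{d\gamma}=-\frac{z-q}\gamma.$$

Hence $\mathcal B=\gamma(z-q)N'(z)$, and in particular $N'\ge0$. The bracket in (2) equals $(z-q)(1-L_i)+(k-z)(1-L_i)^2$, so

$$\mathcal E(n,k,\eta)=\frac{n\gamma(z-q)}{\mathcal D}\big[N(z)+(k-z)N'(z)\big].\tag{11}$$

The quantities $\gamma,z,q,\mathcal D$ are symmetric in $n$ and $k$, and $\mathcal D>0$ unless $n=k=z$. It follows that

$$\mathcal E(k,n,\eta)-\mathcal E(n,k,\eta)=(k-n)\,\frac{\gamma(z-q)}{\mathcal D}\,\big[N(z)-zN'(z)\big].\tag{12}$$

### D.2 Proof of Theorem 3

Part (b) follows from (12), since $z$ ranges over $(0,n]$ as the ridge varies. For part (c), a nonnegative concave function satisfies $N(z)-zN'(z)\ge N(0^+)\ge0$.

For part (a), letting $k\to\infty$ in (11) gives

$$\mathcal E=N'(z)\,V(\gamma),\qquad V(\gamma)=\frac{n\gamma(z-q)}{n-q}.$$

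Let $\gamma_n$ be the value at which $z=n$, so that nonnegative ridges correspond to $\gamma\ge\gamma_n$.

The function $\gamma\mapsto\gamma z$ is concave with derivative $q$. Its tangent-line bound reads $n\gamma_n\le\gamma z+q(\gamma_n-\gamma)$. Whenever $q<n$, this rearranges to

$$V(\gamma)\ge n\gamma_n=V(\gamma_n).$$

The condition $q<n$ holds on a neighborhood of $[\gamma_n,\infty)$, so we also have $V'(\gamma_n)=0$.

If $N$ is concave, then $N'(z)\ge N'(n)$ for $z\le n$. Both nonnegative factors of $\mathcal E$ are then minimized at zero ridge.

Conversely, suppose that zero ridge is optimal at sample size $n$. The derivative of $\mathcal E$ at $\gamma_n$, which equals $N''(n)V(\gamma_n)\,dz/d\gamma$, must be nonnegative. Since $dz/d\gamma<0$, this gives $N''(n)\le0$. ∎

### D.3 Proof of Corollary 3

Let $\nu=\alpha+1-\beta\in(0,\alpha)$, and let $N_0$ and $\mathcal B_0$ denote the noiseless quantities. As $\gamma\to0$, comparison of sums with integrals gives

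$$z\sim\gamma^{-1/\alpha}\int_0^\infty\frac{dt}{1+t^\alpha},\qquad N_0\sim\gamma^{-\nu/\alpha}\int_0^\infty\frac{t^{\alpha-\beta}\,dt}{1+t^\alpha}.$$

Both functions are convex in $\gamma$, so these asymptotic relations may be differentiated. As $z\to\infty$, we obtain

$$\frac qz\to1-\frac1\alpha,\qquad\frac{zN_0'}{N_0}\to\nu,\qquad\mathcal B_0\sim c_0z^{-(\beta-1)}\tag{13}$$

for a constant $c_0>0$.

**(a)** At zero ridge, $z=n$ and $\sigma^2=\sigma_{\rm rel}^2\,n\mathcal B_0/(n-q)$. By (12), the relevant sign is that of

$$\gamma(z-q)(N-zN')=z\mathcal B_0\Big(\frac{N_0}{zN_0'}-1\Big)-q\sigma^2=n\mathcal B_0\Big[\frac1\nu-1-(\alpha-1)\sigma_{\rm rel}^2+o(1)\Big].$$

This expression does not depend on $k$, and it gives the stated threshold.

**(b)** Put $x=z/n$ and $y=z/k$. The choices of $(n,k,\eta)$ with $nk=T$ and finite risk correspond to points $(x,y)\in\mathcal S=(0,1]^2\setminus\{(1,1)\}$, with $z=\sqrt{Txy}$. With $u=q/z$, equation (11) becomes

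$$\mathcal E=\mathcal B\,\frac{1+\big(N/(zN')-1\big)y}{d_u(x,y)},\qquad d_u(x,y)=(1-x)(1-y)+(1-u)(x+y-2xy).$$

By (13), the rescaled risk $T^{(\beta-1)/2}\mathcal E/c_0$ converges locally uniformly on $\mathcal S$ to

$$F(x,y)=\frac{(xy)^{-(\beta-1)/2}\,(1+\tau y)}{d_{1-1/\alpha}(x,y)},\qquad\tau=\frac1\nu-1>-1.$$

We next confine the minimizers to a compact set. Equation (2) implies $\mathcal E\ge\mathcal B$, and $\mathcal B$ decreases in $z$. On $\{xy\le\epsilon\}$, the rescaled risk is therefore at least $(1+o(1))\epsilon^{-(\beta-1)/2}$. Near $(1,1)$ it is also uniformly large, because $d_u\le1-xy$ while the rescaled numerator stays bounded below. The function $F$ diverges in both regions as well. Hence the minima over $\mathcal S$ and over either closed half of $\mathcal S$ converge to the corresponding minima of $F$, which are attained.

Suppose $\beta>\alpha$, so that $\tau>0$. Apart from the factor $1+\tau y$, the function $F$ is symmetric, so no point with $y>x$ is a global minimizer. No diagonal point $(t,t)$ is one either: there $t<1$, and the derivative of $\log F(te^\epsilon,te^{-\epsilon})$ at $\epsilon=0$ is $-\tau t/(1+\tau t)\ne0$.

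The minimum over $\{y\ge x\}=\{k\le n\}$ therefore strictly exceeds the global minimum. When $\beta<\alpha$ we have $\tau<0$, and the same argument applies with the two halves exchanged. ∎
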